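\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{sproof}{\begin{proof}[Sketch of proof]}{\end{proof}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{How Many Sensitive Attributes Does Perfect Demographic Parity Need? A Trichotomy for Finite Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many sensitive attributes a mechanism must read in order to release a useful representation with perfect demographic parity. There are $n$ i.i.d.\ records $(S_i,X_i,T_i)$ with a known law on finite alphabets. The mechanism sees the data $X^n$ and the tasks $T^n$, but on every run it may query at most $q$ of the attributes $S_i$. Its output must satisfy $I(Y;S^n)=0$ and $I(Y;X^n)\le nr$, where $r>0$.

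First, we show that if $H(T|S)>0$, the budget needed for a small positive utility rate $I(Y;T^n)/n$ is $0$, $\Theta(\log n)$ or $\Theta(n)$. A geometric test on the source decides which. In the logarithmic case, when the laws $P_{X,T|S=s}$ are linearly independent (as they are for a binary attribute), the threshold is sharp. It lies at $q=\log n/\log\kappa$ for an explicit condition number $\kappa$, and below it the utility grows exponentially in $q$. Second, whether or not the mechanism sees the tasks, we show that $O(\log n)$ queries approach every pair of utility and compression rates that is attainable with $o(n)$ queries. All results can also be read as results on perfect privacy.
\end{abstract}

\section{Introduction}
An agent holds data $X$ that are relevant to a task $T$, and both are correlated with a sensitive attribute $S$. The agent wants to release a representation $Y$ that is informative about $T$ and independent of $S$. This independence is called \emph{perfect demographic parity} or \emph{perfect privacy}. Zamani, Rodr\'iguez-G\'alvez and Skoglund~\cite{zrs} bounded the largest utility $I(Y;T)$ of such a representation under a limit on the encoding rate $I(Y;X)$.

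Their mechanisms read $S$. This is a main difference between their problem and that of~\cite{sg}, and it matters: for some sources, every fair representation built without $S$ is useless. Yet the attribute is often the part of a record that the agent does not have. A lender may store the financial history of all its clients, but learn a client's ethnicity only by asking.

We therefore consider $n$ independent records and count the attributes that the mechanism requests. The representation must still be exactly independent of all $n$ attributes. We consider two problems.
\begin{enumerate}
\item How many queries are needed for a utility proportional to $n$? See \eqref{eq:qn}.
\item Which utility and compression rates are attainable when a vanishing fraction of the attributes is queried? Here the task may also be hidden from the mechanism.
\end{enumerate}

\subsection{Prior work on fairness mechanism design}
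Fair representations go back to~\cite{zemel}, and the Conditional Fairness Bottleneck~\cite{cfb} added a compression requirement. The designs in~\cite{zrs} use the Functional Representation Lemma and its strong version (SFRL)~\cite{sfrl}. They were improved and extended to bounded parity in~\cite{zcts}. Both papers assume full access to the attribute. Restricted access has been studied for classifiers, which are either denied the attribute at decision time~\cite{lipton} or trained with privacy guarantees for it~\cite{jagielski,mozannar}.

\subsection{Prior work on privacy mechanism design}
The literature compares mechanisms that see the secret with mechanisms that do not~\cite{bwi,rg,zos}. With access, perfect privacy is obtained from functional representations~\cite{shkel,zos}. Without access, a null space condition decides whether any utility is possible, and the optimum is given by a linear program~\cite{calmon,rg,rrg}. Rate constraints are added in~\cite{sg,zas}. We know of no earlier result on the number of secrets that must be read.

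\subsection{Contributions}
Throughout, the source is finite, memoryless and known. Theorems~\ref{th:tri} and~\ref{th:sharp} assume, as in~\cite{zrs}, that the mechanism sees the task. Theorem~\ref{th:tri} classifies all sources with $H(T|S)>0$: a small positive utility rate costs zero, logarithmically many or linearly many queries. The zero case is the known null space condition. Theorem~\ref{th:sharp} finds the exact constant in the logarithmic case when the laws of the groups are linearly independent. Theorem~\ref{th:collapse}, which also covers hidden tasks, shows that budgets between logarithmic and linear give no further rate.

Several tools are borrowed. We use soft covering~\cite{wyner,cuff}, and we make an approximate law exact by occasionally sampling from a residual, as in work on exact common information~\cite{kle,yutan}. We also use the optimality condition for reverse information projections~\cite{ghk}, the Wasserstein continuity of entropy~\cite{pw}, and linear codes as bit extractors~\cite{chor}. The main new steps are a transport inequality for query mechanisms (Lemma~\ref{lem:signed}) and a construction that matches it (Lemma~\ref{lem:block}).

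\section{System Model and Problem Formulation}
Let $(S_i,X_i,T_i)$, $1\le i\le n$, be i.i.d.\ with a known law $P_{S,X,T}$ on finite alphabets. Let $W$ be the part of a record that the mechanism sees for free, either $W=(X,T)$ or $W=X$. We discard symbols of probability zero and set $p_0=\min_sP_S(s)$. Logarithms are binary, $h$ is the binary entropy, and $(x)_+=\max\{x,0\}$.

A \emph{$q$-query mechanism} has a private random seed and reads $W^n$. It adaptively requests the attributes $S_i$ for $i$ in a set $Q$, where $|Q|\le q$ on every run. It then outputs $Y$ from a finite set. Only $Y$ is disclosed, so $Q$ stays hidden. The mechanism is \emph{fair} if $I(Y;S^n)=0$, and \emph{blind} if $q=0$.

\subsubsection{Problem 1}
Let $W=(X,T)$ and $r>0$. Define
\begin{align}
g^r_{n,q}&=\sup\{I(Y;T^n):\ \text{fair $q$-query mechanisms with } I(Y;X^n)\le nr\},\nonumber\\
q_n(R)&=\min\{q:\ g^r_{n,q}\ge nR\}.\label{eq:qn}
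\end{align}

\begin{remark}
For $q=n$, this is the first problem of~\cite{zrs} for the source $P_{S,X,T}^{\otimes n}$. For $q=0$ and $T$ a function of $X$, it is the problem of~\cite{sg} for that source.
\end{remark}

\subsubsection{Problem 2}
Let $W=(X,T)$ or $W=X$. The \emph{region} of a class of sequences of mechanisms is the closure of the set of pairs $(R,r)\in[0,\infty)^2$ for which some sequence in the class satisfies
\[
\liminf_n \tfrac1nI(Y;T^n)\ge R,\qquad \limsup_n\tfrac1nI(Y;X^n)\le r .
\]
We seek the region of fair mechanisms with $o(n)$ queries.

\section{Main Results}
We first record an identity that underlies the upper bounds. Let $\mathcal F$ be generated by the seed, $W^n$, $Q$ and $S_Q$, so that $Y$ is $\mathcal F$-measurable. Once the seed and $W^n$ are fixed, each possible run occurs on an event of the form $\{S_Q=s_Q\}$. Hence, given $\mathcal F$, the pairs $(S_i,T_i)$ with $i\notin Q$ are independent with laws $P_{S,T|W=W_i}$. In particular, for any functions $\varphi_i$,
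\begin{equation}\label{eq:key}
\E\Big[\prod_{i=1}^n\varphi_i(S_i)\,\Big|\,\mathcal F\Big]=\prod_{i\in Q}\varphi_i(S_i)\prod_{i\notin Q}\E[\varphi_i(S_i)\,|\,W_i].
\end{equation}

Let $\mathcal A$ be the affine hull and $\mathcal C$ the convex hull of the group laws $P_{W|S=s}$, $s\in\mathcal S$. For $W=(X,T)$, put
\begin{equation}\label{eq:C0}
C_0=\sum_tP_T(t)\min_{P'\in\mathcal C}D(P_{W|T=t}\,\|\,P').
\end{equation}
Thus $C_0=0$ exactly when every $P_{W|T=t}$ lies in $\mathcal C$.

Suppose that every $P_{W|T=t}$ lies in $\mathcal A$, say $P_{W|T=t}=\sum_s\nu_t(s)P_{W|S=s}$ with real weights. Then $B(s,t)=\nu_t(s)P_T(t)/P_S(s)$ satisfies the first of the two conditions
\begin{equation}\label{eq:B}
\E[B(S,t)\,|\,W]=P_{T|W}(t|W),\qquad \sum_tB(s,t)=1 .
\end{equation}
Replacing one column of $B$ by one minus the sum of the others gives the second condition and preserves the first. For a solution $B$ of \eqref{eq:B}, define
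\begin{equation}\label{eq:kappa}
\kappa=\max_w\sum_sP_{S|W}(s|w)\sum_t|B(s,t)|\ \ge 1 .
\end{equation}
If the group laws are linearly independent, then $B$, and hence $\kappa$, is unique.

\subsection{Bounds for Problem 1}

\begin{theorem}\label{th:tri}
Let $W=(X,T)$, $r>0$ and $H(T|S)>0$. There is $R_0>0$ such that, for every fixed $0<R<R_0$, the following holds as $n\to\infty$.
\begin{enumerate}
\item[(i)] If some $P_{W|T=t}$ lies outside $\mathcal A$, then $q_n(R)=0$ for all large $n$.
\item[(ii)] If every $P_{W|T=t}$ lies in $\mathcal A$ and some lies outside $\mathcal C$, then $q_n(R)=\Theta(\log n)$. Here one can take $R_0=\min\{C_0,H(T|X)+r\}$.
\item[(iii)] If every $P_{W|T=t}$ lies in $\mathcal C$, then $q_n(R)=\Theta(n)$.
\end{enumerate}
\end{theorem}

\begin{sproof}
Appendix A contains the details. For achievability in (ii), we cut the records into blocks of length $O(\log n)$. On one block we build an exactly fair mechanism that reads the attributes with probability at most $n^{-2}$. We run it on successive blocks, and after the first block that makes a query we output only noise. This keeps exact fairness and caps the number of queries on every run.

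For the converse in (ii), the matrix $B$ turns each test function of $T^n$ into a function of $S^n$, whose mean cannot depend on $Y$. By \eqref{eq:key}, this substitution is exact on the unqueried records. Each query enlarges the error bound by a factor of about $\kappa$. In (iii) the weights $\nu_t$ can be taken nonnegative, and a query is then worth only $O(\log(2n/q))$ bits.
\end{sproof}

\begin{theorem}\label{th:sharp}
In case (ii) of Theorem~\ref{th:tri}, suppose that the laws $P_{W|S=s}$ are linearly independent. Then $\kappa>1$. For every $1<\kappa_0<\kappa$ there are $c>0$ and $n_0$, depending only on the source, $r$ and $\kappa_0$, such that for all $n,q\ge n_0$,
\[
c\min\{n,\kappa_0^{\,q}\}\ \le\ g^r_{n,q}\ \le\ q\,\kappa^q\log(e|\mathcal T|n).
\]
\end{theorem}

\begin{sproof}
Appendix B contains the details. The mechanism releases a random label $a_i$ for each record, together with parities of the signs of $B(a_i,T_i)$. These parities are slightly unfair. To cancel the unfairness, the mechanism occasionally queries $q$ records that attain the maximum in \eqref{eq:kappa}, and hides the answers among the random labels. Each hidden answer amplifies the correction by almost $\kappa$, so a correction is needed only with probability about $\kappa^{-q}$.
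\end{sproof}

\begin{corollary}
Under the assumptions of Theorem~\ref{th:sharp}, let $q=\lfloor\alpha\log n\rfloor$. If $0<\alpha\le1/\log\kappa$, then $g^r_{n,q}=n^{\alpha\log\kappa+o(1)}$. If $\alpha>1/\log\kappa$, then $g^r_{n,q}=\Theta(n)$.
\end{corollary}

\begin{remark}
Theorem~\ref{th:sharp} covers every source in case (ii) with a binary attribute, since two distinct probability vectors are linearly independent. If $X=T$ and $K(t,s)=P_{S|T}(s|t)$ is square and invertible, then $B=K^{-1}$ and $\kappa=\|\,|K|\,|K^{-1}|\,\|_\infty$. This is Skeel's condition number~\cite{skeel} of $K^{-1}$.
\end{remark}

\begin{remark}
The mechanisms that prove Theorem~\ref{th:tri}(ii) make no query at all with probability at least $1-1/n$. Their expected number of queries tends to zero, so the logarithmic law would be invisible under an average budget. Still, if queries are forbidden, the utility of these sources is exactly zero.
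\end{remark}

\subsubsection{Comparison and Discussion}
If $P_{S,X,T}$ has full support and $T$ is not constant, then case (iii) cannot occur. Among such sources, case (ii) is generic when $|\mathcal S|\ge|\mathcal W|$, and case (i) is generic when $|\mathcal S|<|\mathcal W|$.

The logarithmic law also appears in case (i), at higher rates. Let $S\in\{0,1\}$, and let $a_0<a_1$ be the extreme values of $P_{S|W}(1|w)$. Draw a bit $S'$ from $W$ with
\[
P_{S'|W}(1|w)=\frac{P_{S|W}(1|w)-a_0}{a_1-a_0}.
\]
With $S'$ in the role of the task, \eqref{eq:B} holds for $B(s,1)=(s-a_0)/(a_1-a_0)=1-B(s,0)$. Lemma~\ref{lem:signed} then gives $I(Y;S'^n)=o(n)$ when $q$ is a small multiple of $\log n$. Also, $I(Y;T^n)\le I(Y;S'^n)+nH(T|S')$. Together with Theorem~\ref{th:collapse} below, this shows that $q_n(R)=\Theta(\log n)$ whenever
\[
H(T|S')<R<\min\{C_0,H(T|X)+r\}.
\]
For a source of full support with $T$ binary, $T$ dependent on $S$ and $S-T-X$ Markov, the left end is zero and the right end is positive. By continuity, the interval is nonempty on an open set of sources.

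\begin{example}
Let $X=T$ be a uniform bit, and let $S$ differ from $T$ with probability $p\in(0,\frac12)$. Put $\rho=1-2p$. Then $\kappa=1/\rho$ and $C_0=-\log(1-p)$.

Here the constant is easy to see. Given $S^q$, the parity of $T^q$ equals the parity of $S^q$ with probability $(1+\rho^q)/2$. With probability $1/(1+\rho^q)$, release the parity of $T^q$. Otherwise query $S^q$ and release the complement of its parity. The released bit is exactly fair, and about $\rho^{-q}$ such bits can be released before the first query.

For $p=\frac14$ and $r=1$, blind fair mechanisms have zero utility for every $n$. With $0.99\log n$ queries the utility is $n^{0.99+o(1)}$, and with $1.01\log n$ queries it is linear. Large multiples of $\log n$ approach $0.415$ bits per record. Reading all $n$ attributes approaches $H(T|S)\approx0.811$ bits per record.
\end{example}

\subsection{Bounds for Problem 2}
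Recall the maximal leakage $\mathcal L(S^n\to Y)=\log\sum_y\max_{s^n}P(y|s^n)$ of~\cite{iwk}.

\begin{theorem}\label{th:collapse}
Let $W=(X,T)$ or $W=X$. The following three classes have the same region:
\begin{enumerate}
\item[(a)] fair mechanisms with $O(\log n)$ queries, where the constant may depend on the sequence;
\item[(b)] fair mechanisms with $o(n)$ queries;
\item[(c)] blind mechanisms, not necessarily fair, with $\mathcal L(S^n\to Y)=o(n)$.
\end{enumerate}
For $W=(X,T)$, this region is given by $R\le\min\{C_0,H(T|X)+r\}$.
\end{theorem}

\begin{proof}
Class (a) is contained in class (b).

To pass from (b) to (c), take a fair $q$-query mechanism with $1\le q\le n$. Answer each query $i$ with a fresh sample from $P_{S|W=W_i}$, and call the resulting blind output $Y'$. Then $(W^n,Y')$ has the law of $(W^n,Y)$, so $I(Y';X^n)=I(Y;X^n)$.

In the original run, form $T'^n$ from $T^n$ by redrawing $T_i$ from $P_{T|W=W_i}$ for each $i\in Q$. Given $\mathcal F$, the law of $T'^n$ is $\prod_iP_{T|W=W_i}$, so $(T'^n,Y)$ has the law of $(T^n,Y')$. The sequences $T^n$ and $T'^n$ differ in at most $q$ places, and there are at most $(en/q)^q$ sets of size at most $q$. Therefore
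\[
|I(Y';T^n)-I(Y;T^n)|=|H(T'^n|Y)-H(T^n|Y)|\le q\log(e|\mathcal T|n/q).
\]
Let $M(y,Q|w^n,a_Q)$ be the probability that the mechanism, with answers $a_Q$, queries exactly $Q$ and outputs $y$. Using $P_{W|S}(w|s)P_{S|W}(a|w)\le P_S(a)P_{W|S}(w|a)/p_0$ and then fairness,
\begin{align*}
\Pr\{Y'=y\,|\,s^n\}&=\sum_{Q,a_Q,w^n}M(y,Q|w^n,a_Q)\,P(w^n|s^n)\prod_{i\in Q}P_{S|W}(a_i|w_i)\\
&\le p_0^{-q}\sum_{Q,a_Q}\Pr\{S_Q=a_Q\}\Pr\{Y=y\,|\,S^n=(a_Q,s_{Q^c})\}\le\Big(\frac{en}{qp_0}\Big)^qP_Y(y).
\end{align*}
Thus $\mathcal L(S^n\to Y')\le q\log(en/(qp_0))$. Both error terms are $o(n)$ when $q=o(n)$.

To pass from (c) to (a), let $(R,r)$ be attained in class (c), and let $\eta>0$. Choose a blind output $V$ on $k$ records with $\mathcal L(S^k\to V)<\eta k$, $I(V;T^k)\ge k(R-\eta)$ and $I(V;X^k)\le k(r+\eta)$. Treat $k$ records as one, and set $f(v,w^k)=P_V(v)/\max_{s^k}P(v|s^k)$. Then \eqref{eq:f} holds, and $-\E\log f\le\mathcal L(S^k\to V)$ by Jensen's inequality. Lemma~\ref{lem:list} with $J=\eta k$ attains utility rate $R-2\eta$ and encoding rate $r+\eta$ with $O(\log n)$ queries.

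Finally, let $W=(X,T)$. Lemma~\ref{lem:convex} gives achievability and the bound $R\le C_0$. The remaining bound is $I(Y;T^n)\le I(Y;X^n)+nH(T|X)$, as in~\cite{zcts}.
\end{proof}

\section{Conclusion}
For a finite memoryless source with an observed task and $H(T|S)>0$, perfect demographic parity at a small positive utility rate costs $0$, $\Theta(\log n)$ or $\Theta(n)$ attribute queries. In the logarithmic case with linearly independent group laws, the threshold is $\log n/\log\kappa$. We have not determined the constant for linearly dependent group laws, nor the constant needed for a given rate $R$. As in~\cite{zrs}, the source law is known and utility is mutual information, so we make no claim about the accuracy of decisions on individual records.

\section*{Appendix A}
We will use the following fact. If $Y=Y'$ outside an event of probability at most $\epsilon$, then for any $U$ with values in a finite set $\mathcal U$,
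\begin{equation}\label{eq:couple}
|I(Y;U)-I(Y';U)|\le1+\epsilon\log|\mathcal U|.
\end{equation}
Indeed, conditioning on the indicator of the event gives $H(U|Y)\le1+\epsilon\log|\mathcal U|+H(U|Y')$, and the roles can be exchanged.

\begin{lemma}\label{lem:chain}
Suppose that a fair $q$-query mechanism on $b$ records makes a query with probability at most $\epsilon$. Then there is a fair $q$-query mechanism on $Nb$ records whose output equals that of $N$ independent runs whenever none of these runs makes a query. The exceptional event has probability at most $N\epsilon$.
\end{lemma}
\begin{proof}
Let $\pi$ be the output law on one block. Run the mechanism on successive blocks with independent seeds, up to and including the first block in which it makes a query. For each later block, output a fresh sample from $\pi$. Given $S^{Nb}$ and all earlier runs, the next output has law $\pi$ in either mode. So the whole output has law $\pi^{\otimes N}$ for every value of $S^{Nb}$.
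\end{proof}

\begin{lemma}\label{lem:list}
Let $V$ be a finite random variable generated from $W$. Let $f\ge0$ be positive on the support of $(V,W)$ and satisfy
\begin{equation}\label{eq:f}
\E[f(V,W)\ind\{V=v\}\,|\,S=s]\le P_V(v)\quad\text{for all }v,s.
\end{equation}
For every $J>-\E\log f(V,W)$, there are fair mechanisms with $O(\log n)$ queries such that
\[
I(Y;T^n)\ge n(I(V;T)-J)-o(n),\qquad I(Y;X^n)\le n(I(V;X)-J)_++o(n).
\]
They make a query with probability at most $1/n$.
\end{lemma}
\begin{proof}
Since $\E f\le1$, we have $J>0$. Choose $\eta>0$ with $J-3\eta>-\E\log f$. On a block of $b$ records, generate $V^b$ letter by letter. Let $\mathcal E$ be the event $\prod_if(V_i,W_i)\ge2^{-b(J-3\eta)}$. By Hoeffding's inequality, it fails with probability exponentially small in $b$. For $s\in\mathcal S^b$ and $v\in\mathcal V^b$, set
\[
\ell_s(v)=\Pr\{V^b=v,\ \mathcal E\,|\,S^b=s\}/P_{V^b}(v).
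\]
By \eqref{eq:f}, $0\le\ell_s\le2^{b(J-3\eta)}$. The mean of $\ell_s$ under $P_{V^b}$ is at most $1$.

Form a list $L=(v_1,\dots,v_M)$ with $M=\lceil2^{bJ}\rceil$ by placing $V^b$ at a uniform position and filling the other positions with independent samples from $P_{V^b}$. The law of $L$ is $\pi=P_{V^b}^{\otimes M}$, and
\[
\Pr\{L=l,\ \mathcal E\,|\,S^b=s\}=\pi(l)\,\frac1M\sum_{j}\ell_s(v_j).
\]
Call $l$ \emph{good} if this average is at most $1+2^{-\eta b}$ for every $s$. By the multiplicative Chernoff bound, $L$ fails to be good with probability at most $|\mathcal S|^b\exp(-2^{\eta b}/3)$.

If $\mathcal E$ holds and $L$ is good, release $L$ with probability $1/(1+2^{-\eta b})$. This step is blind. Given $S^b=s$, it releases $l$ with a probability $\pi_s(l)\le\pi(l)$. In all remaining cases, query $S^b=s$ and release a sample from the law proportional to $\pi-\pi_s$. The output then has law $\pi$ for every $s$. For some $\eta'>0$ and all large $b$, a query occurs with probability at most $2^{-\eta'b}$.

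Take $b=\lceil(2/\eta')\log n\rceil$ and $N=\lfloor n/b\rfloor$ in Lemma~\ref{lem:chain}. With probability at least $1-1/n$, no query is made and the output consists of the $N$ independent lists. By \eqref{eq:couple}, it remains to evaluate one list. The list and a position determine $V^b$, so $I(L;T^b)\ge bI(V;T)-\log M$. Jensen's inequality over the other $M-1$ entries gives
\[
I(L;X^b)=\E\log\frac1M\sum_j\frac{P(v_j|X^b)}{P(v_j)}\le\E\log\Big(1+\frac{P(V^b|X^b)}{M\,P(V^b)}\Big)\le b(I(V;X)-J)_++O(\sqrt b).
\]
The last step holds because $\log(P(V^b|X^b)/P(V^b))$ is a sum of $b$ bounded i.i.d.\ terms with mean $I(V;X)$.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $W=(X,T)$. For $0\le R<C_0$, fair mechanisms with $O(\log n)$ queries attain utility rate $R$ and encoding rate $(R-H(T|X))_+$. Conversely, every fair $q$-query mechanism with $1\le q\le n$ satisfies
\begin{equation}\label{eq:convex}
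I(Y;T^n)\le nC_0+q\log\frac{2en}{qp_0}.
\end{equation}
\end{lemma}
\begin{proof}
Let $P_t^*=\sum_s\nu_t(s)P_{W|S=s}\in\mathcal C$, with $\nu_t$ a probability vector, attain the minimum in \eqref{eq:C0}. The minimum is finite because $P_W\in\mathcal C$. Since $T$ is a function of $W$,
\begin{equation}\label{eq:ripr}
\E\log\frac{P^*_T(W)}{P_W(W)}=H(T)-C_0 .
\end{equation}
Differentiating the divergence along the segment from $P^*_t$ to $P_{W|S=s}$ gives $\sum_wP(w|t)P(w|s)/P^*_t(w)\le1$. This is \eqref{eq:f} for $V=T$ and $f(t,w)=P_W(w)/P^*_t(w)$ on the support of $(T,W)$. By \eqref{eq:ripr}, Lemma~\ref{lem:list} applies with $J=H(T)-R$ and proves the first claim.

For the converse, let $\xi=q/(n+q)$ and $\mu_t(s)=(1-\xi)\nu_t(s)/P_S(s)+\xi$. Then $\E\mu_t(S)=1$ and $\xi\le\mu_t\le1/p_0$. Moreover, $\bar\mu_t(w):=\E[\mu_t(S)|W=w]\ge(1-\xi)P_t^*(w)/P_W(w)$. By fairness,
\[
\E\Big[P(T^n|Y)\prod_i\mu_{T_i}(S_i)\Big]\le\E\sum_{t^n}P(t^n|Y)\prod_i\mu_{t_i}(S_i)=1 .
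\]
Both $Y$ and $T^n$ are $\mathcal F$-measurable. Apply \eqref{eq:key} to the left side, and then Jensen's inequality, to get
\[
H(T^n|Y)\ge\E\Big[\sum_{i\in Q}\log\mu_{T_i}(S_i)+\sum_{i\notin Q}\log\bar\mu_{T_i}(W_i)\Big]\ge n\E\log\bar\mu_T(W)+q\log(\xi p_0).
\]
Now use \eqref{eq:ripr}, $-n\log(1-\xi)\le q\log e$ and $\xi\ge q/(2n)$.
\end{proof}

\begin{lemma}\label{lem:signed}
Let $(S,W,T)$ have any law on finite alphabets, with $T$ not necessarily a function of $W$. If $B$ satisfies \eqref{eq:B} and $\kappa$ is given by \eqref{eq:kappa}, then every fair $q$-query mechanism satisfies
\[
I(Y;T^n)\le q\,\kappa^q\log(e|\mathcal T|n).
\]
\end{lemma}
\begin{proof}
For each $y$, let $\phi_y:\mathcal T^n\to\mathbb R$ be $1$-Lipschitz in the Hamming distance $d_H$. Define
\[
\psi_y(s^n)=\sum_{t^n}\phi_y(t^n)\prod_iB(s_i,t_i).
\]
Let $\tilde T^n\sim P_T^{\otimes n}$ be independent of $Y$. Fairness and $\E B(S,t)=P_T(t)$ give $\E\psi_Y(S^n)=\E\phi_Y(\tilde T^n)$. On the other hand, \eqref{eq:key}, \eqref{eq:B} and the conditional law of $T_{Q^c}$ given $\mathcal F$ yield
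\[
\E\psi_Y(S^n)=\E\sum_{t_Q}\phi_Y(t_Q,T_{Q^c})\prod_{i\in Q}B(S_i,t_i).
\]
The weights in this sum add up to one, and $|\phi_Y(t_Q,T_{Q^c})-\phi_Y(T^n)|\le q$. Therefore
\begin{equation}\label{eq:transport}
|\E\phi_Y(T^n)-\E\phi_Y(\tilde T^n)|\le q\,\E\prod_{i\in Q}\sum_t|B(S_i,t)|\le q\kappa^q .
\end{equation}
For the last step, note that given the seed, $W^n$ and the earlier answers, each new query contributes a factor with mean at most $\kappa$, and that $\kappa\ge1$.

Apply Kantorovich duality for each $y$. By \eqref{eq:transport}, we can couple $\tilde T^n$ with $(Y,T^n)$, keeping it independent of $Y$, so that $x:=\E d_H(T^n,\tilde T^n)\le q\kappa^q$. Fano's inequality in each coordinate and the concavity of $h$ give
\[
I(Y;T^n)=H(\tilde T^n|Y)-H(T^n|Y)\le H(\tilde T^n|T^n)\le nh(x/n)+x\log|\mathcal T|\le x\log\frac{e|\mathcal T|n}{x}.
\]
The right side vanishes if $q=0$, and it is always at most $\max\{x,1\}\log(e|\mathcal T|n)$.
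\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tri}]
Fix $0<\delta\le1$ with $\delta\log|\mathcal X|\le r$. A mechanism that uses only the first $k=\lfloor\delta n\rfloor$ records meets the rate constraint.

(i) This is the argument of~\cite{calmon,rg,rrg}. A probability vector outside $\mathcal A$ is outside the linear span of the group laws. Hence there is $v:\mathcal W\to[-1,1]$ with $\E[v(W)|S]=0$ and $\E[v(W)|T=t]\ne0$ for some $t$. Release independent signs with means $v(W_i)$, $i\le k$. This mechanism is blind and fair, and its utility is a positive constant times $k$.

(ii) Here $C_0>0$. Lemma~\ref{lem:convex}, used at a rate strictly between $R$ and $R_0$, gives $q_n(R)=O(\log n)$. Lemma~\ref{lem:signed} gives $q_n(R)=\Omega(\log n)$.

(iii) Here $C_0=0$, so \eqref{eq:convex} gives $q_n(R)=\Omega(n)$. The SFRL~\cite[Theorem 1]{sfrl} provides a finite $Y$, independent of $S^k$, with $H(T^k|S^k,Y)=0$ and $I(S^k;Y|T^k)\le\log(kI(S;T)+1)+4$. Its utility is $kH(T|S)-I(S^k;Y|T^k)$, and it uses $k$ queries. So we can take $R_0=\delta H(T|S)$.
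\end{proof}

\section*{Appendix B}
Assume the hypotheses of Theorem~\ref{th:sharp}. Some $P_{W|T=t}$ lies outside $\mathcal C$, so $B$ has a negative entry. Its rows sum to one, and hence $\kappa>1$. The upper bound is Lemma~\ref{lem:signed}. The lower bound rests on the next lemma.

\begin{lemma}\label{lem:block}
For $1<\kappa_0<\kappa$, there are $\gamma>0$ and an integer $m$ with the following property. For every large $q$, some fair $q$-query mechanism on $b=4qm$ records has $I(Y;T^b)\ge\gamma q/2$ and makes a query with probability at most $3\kappa_0^{-q}$.
\end{lemma}

\begin{proof}
Choose $0<\gamma\le\frac12$ and then $0<\eta\le\frac16$ such that
\begin{equation}\label{eq:param}
2^\gamma(1+2\eta)\le\kappa/\kappa_0,\qquad 4h(3\eta)\le\gamma/4 .
\end{equation}

\emph{Step 1: one record.} By linear independence, for each $a\in\mathcal S$ there is a real function $\beta(a,\cdot)$ with $\E[\beta(a,W)|S=s]=\ind\{s=a\}/P_S(s)$. It has mean one. By \eqref{eq:B},
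\[
\E[\beta(a,W)\ind\{T=t\}]=\E[\beta(a,W)B(S,t)]=B(a,t).
\]
Let $w^*$ attain the maximum in \eqref{eq:kappa} and put $\lambda=P_{S|W=w^*}$. A \emph{label} is an element of the support of $\lambda$. Let $\sigma(a,t)\in\{\pm1\}$ be the sign of $B(a,t)$, taken to be $+1$ at zero. If $A\sim\lambda$ is independent of $W$, then
\begin{equation}\label{eq:means}
\E\beta(A,W)=1,\qquad\E[\beta(A,W)\sigma(A,T)]=\kappa .
\end{equation}
For a label $a$, define the nonnegative function $\hat\beta(a,w,s)=\ind\{w=w^*,s=a\}/(P_W(w^*)\lambda(a))$. Bayes' rule gives
\begin{equation}\label{eq:swap}
\E[\hat\beta(a,W,S)\,|\,S]=\E[\beta(a,W)\,|\,S].
\end{equation}
So one query can imitate the signed function $\beta$ with nonnegative weights.

\emph{Step 2: one cell.} A \emph{cell} consists of $m$ records and $m$ labels. For $a=a^m$ and $w=w^m$, with $t_i$ the task component of $w_i$, write $\beta_i=\beta(a_i,w_i)$ and $\sigma_i=\sigma(a_i,t_i)$. Set
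\[
\Delta=\Big|\frac1m\sum_i\frac{\ind\{w_i=w^*\}}{P_W(w^*)}-1\Big|+\Big|\frac1m\sum_i\beta_i-1\Big|+\Big|\frac1m\sum_i\beta_i\sigma_i-\kappa\Big|,\qquad\theta=(1-\Delta/\eta)_+ .
\]
Let $\theta_i$ be the minimum of $\theta$ over all values of the pair $(a_i,w_i)$. Then $0\le\theta-\theta_i\le C/(\eta m)$, where $C$ does not depend on $m$. Put $\chi=\prod_l\sigma_l$ and $\chi_i=\prod_{l\ne i}\sigma_l$, and define
\[
F=\frac1m\sum_i\theta_i\beta_i,\qquad u=\frac1{(\kappa+2\eta)m}\sum_i\theta_i\chi_i\beta_i .
\]
For large $m$, replacing each $\theta_i$ by $\theta$ changes $F$ and $(\kappa+2\eta)u$ by at most $\eta$. Also, $\theta>0$ forces $\Delta<\eta$, and $\chi_i=\chi\sigma_i$. Hence $|F-\theta|\le2\eta$ and $|(\kappa+2\eta)u-\kappa\theta\chi|\le2\eta$. It follows that, for \emph{all} $a$ and $w$,
\begin{equation}\label{eq:uniform}
|F|\le1+2\eta,\qquad|u|\le1,\qquad|u-\chi|\le1-\theta+4\eta .
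\end{equation}
If the labels are i.i.d.\ with law $\lambda$ and independent of the records, then $\E\theta\to1$ as $m\to\infty$, by \eqref{eq:means} and the law of large numbers. Fix $m$ so large that \eqref{eq:uniform} holds and $\E|u-\chi|\le5\eta$.

To \emph{plant} a cell, proceed as follows. Abort if more than $(1+\eta)mP_W(w^*)$ indices have $w_i=w^*$. In that case $\theta=0$ for all labels. Otherwise select at most one such index, each with probability $1/((1+\eta)mP_W(w^*))$, and abort if none is selected. Query the selected $S_i$, set $a_i=S_i$, and draw the other labels independently from $\lambda$. Continue with probability $\theta_i$, and abort otherwise.

Planting uses at most one query. Given $(w,s)$, it returns the pair $(a,i)$ with probability
\[
\frac{\lambda^{\otimes m}(a)}{1+\eta}\,\zeta_i,\qquad\text{where }\ \zeta_i=\frac{\theta_i\,\hat\beta(a_i,w_i,s_i)}m .
\]
Neither $\theta_i$ nor $\chi_i$ depends on $w_i$, and the records are independent given $S^m$. Thus \eqref{eq:swap} gives, for every fixed $a$,
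\begin{equation}\label{eq:cell}
\E\Big[\sum_i\zeta_i\,\Big|\,S^m\Big]=\E[F\,|\,S^m],\qquad\E\Big[\sum_i\zeta_i\chi_i\,\Big|\,S^m\Big]=(\kappa+2\eta)\,\E[u\,|\,S^m].
\end{equation}

\emph{Step 3: the mechanism.} A block has $4q$ cells, and $F_j$, $u_j$ denote the values of $F$, $u$ in cell $j$. Let $d=\lfloor\gamma q\rfloor$. Choose a binary $d\times4q$ matrix $G$ such that $\tau G$ has weight at least $q$ for every nonzero $\tau\in\mathbb F_2^d$. Such a matrix exists, because a uniformly random one fails with probability at most $2^de^{-q/2}<1$ by Hoeffding's inequality. Let $\Lambda_\tau$ be the support of $\tau G$, and fix $\Gamma_\tau\subseteq\Lambda_\tau$ of size $q$.

The output is $Y=(\mathbf a,y)$, where $\mathbf a$ lists all $b$ labels and $y\in\mathbb F_2^d$. Let $\pi$ be the product of $\lambda^{\otimes b}$ and the uniform law on $\mathbb F_2^d$. The mechanism chooses one of the following branches with probability proportional to its weight. On an abort, it outputs a fresh sample from $\pi$.
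\begin{itemize}
\item \emph{Main branch}, of weight $1$. Draw $\mathbf a\sim\lambda^{\otimes b}$. Draw independent bits $Z_j$ such that $(-1)^{Z_j}$ has mean $u_j$, and set $y=GZ$.
\item \emph{Query branch $\tau\ne0$}, of weight $\omega_1=\big(\frac{1+\eta}{\kappa+2\eta}\big)^q$. Plant the cells in $\Gamma_\tau$, and draw all other labels from $\lambda$. Let $v\in[-1,1]$ be the product of the signs $\chi_i$ at the $q$ selected indices and of the $u_j$ with $j\in\Lambda_\tau\setminus\Gamma_\tau$. Draw $y$ with probability $2^{-d}(1-(-1)^{\tau\cdot y}v)$.
\item \emph{Balancing branch $\tau\ne0$}, of weight $\omega_2=2\big(\frac{1+2\eta}{\kappa+2\eta}\big)^q$. Draw $(\mathbf a,y)\sim\pi$. Keep it with probability $\frac12\big(1-(1+2\eta)^{-q}\prod_{j\in\Gamma_\tau}F_j\big)$, and abort otherwise.
\end{itemize}
All these probabilities are valid by \eqref{eq:uniform}. Only the query branches read attributes, and each reads at most $q$. By \eqref{eq:param}, the probability $\epsilon$ of not choosing the main branch satisfies $\epsilon\le2^d(\omega_1+\omega_2)\le3\kappa_0^{-q}$.

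\emph{Step 4: fairness.} Fix $S^b=s$ and $(\mathbf a,y)$. Taking expectations over $W^b$, put
\[
U_\tau=(-1)^{\tau\cdot y}\,\E\Big[\prod_{j\in\Lambda_\tau}u_j\,\Big|\,s\Big],\qquad\Phi_\tau=(\kappa+2\eta)^{-q}\,\E\Big[\prod_{j\in\Gamma_\tau}F_j\,\Big|\,s\Big].
\]
For each branch, take the probability that it outputs $(\mathbf a,y)$ without aborting, multiply by its weight, and divide by $\pi(\mathbf a,y)$. The main branch gives $1+\sum_{\tau\ne0}U_\tau$, by Fourier inversion on $\mathbb F_2^d$. Query branch $\tau$ gives $\Phi_\tau-U_\tau$, by \eqref{eq:cell} and the independence of the cells given $s$. Balancing branch $\tau$ gives $\omega_2/2-\Phi_\tau$.

The total is $1+(2^d-1)\omega_2/2$, a constant. So the runs that do not abort contribute a multiple of $\pi$, and so do the runs that abort. Hence $Y$ has law $\pi$ for every $s$.

\emph{Step 5: utility.} The sign $\chi$ of each cell is a function of $(\mathbf a,T^b)$. In the main branch, $(-1)^{Z_j}$ differs from the sign of cell $j$ with probability $\E|u-\chi|/2\le3\eta$. Conditioning on whether the main branch is chosen, we get
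\[
H(y\,|\,\mathbf a,T^b)\le1+\epsilon d+4q\,h(3\eta).
\]
Since $Y\sim\pi$, we have $H(y|\mathbf a)=d$. By \eqref{eq:param}, for large $q$,
\[
I(Y;T^b)\ge I(y;T^b|\mathbf a)\ge d-1-\epsilon d-\gamma q/4\ge\gamma q/2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Only the lower bound remains. As $g^r_{n,q}$ is nondecreasing in $q$, we may assume $q\le\lceil\log n/\log\kappa_0\rceil$, so that $\min\{n,\kappa_0^q\}\ge\kappa_0^{q-1}$. Take $\gamma$ and $m$ from Lemma~\ref{lem:block}, and take $\delta$ as in the proof of Theorem~\ref{th:tri}. Let
\[
N=\Big\lfloor\frac{\delta\min\{n,\kappa_0^q\}}{4qm}\Big\rfloor,
\]
which is at least $1$ for large $q$. Combine $N$ blocks by Lemma~\ref{lem:chain}. The resulting mechanism is fair and makes at most $q$ queries. It uses $Nb\le\delta n$ records, so it meets the rate constraint. Moreover, $Nb\cdot3\kappa_0^{-q}\le3$. Applying \eqref{eq:couple} with $U=T^{Nb}$ gives, for large $q$,
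\[
I(Y;T^n)\ge\frac{N\gamma q}2-1-3N\log|\mathcal T|\ge\frac{N\gamma q}4\ge\frac{\gamma\delta}{32m}\min\{n,\kappa_0^q\}.\qedhere
\]
\end{proof}

\end{document}
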